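# One Layer After Pooling: An Exponential Depth Separation for Orbit Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

An orbit embedding represents an input by the kernel mean of its transformed copies. It is passed either to a linear predictor (one layer) or to a Gaussian hyperkernel (two layers). We prove that the second layer can reduce the sample complexity from exponential to polynomial, and that no shift-invariant base kernel can replace it. We work with square loss, Gaussian inputs and groups that permute coordinates. For one explicit invariant target, ridge regression with a fixed two-layer kernel needs $O(n^4)$ examples for symmetric $n\times n$ matrices under relabelling. With a patch-level base kernel it needs $O(n)$ examples for $n\times n$ images under cyclic translations. One-layer kernel machines need $e^{\Omega(n)}$ and $e^{\Omega(n^2)}$ examples, respectively. This holds for every continuous shift-invariant base kernel and every pooling distribution chosen independently of the training inputs, even if they are designed for the target. Any regularization is allowed, including none, provided the fitted values on the training set are not exponentially large. We also show that one-layer models with trained templates need exponentially many features, whatever their weights.

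## 1 Introduction

A representation that ignores nuisance transformations should make learning possible from fewer labels. The usual way to build one is to compute nonlinear features and average them over a group of transformations. This leaves an architectural choice: the averaged features can go directly to a linear predictor, or through one more nonlinear layer. We ask how much that choice matters.

Let a group $G$ act on the inputs, and let $q$ be a probability distribution on $G$. Each input $x$ then has an *orbit distribution*, the law of $gx$ for $g\sim q$. A uniform $q$ gives exact invariance, while a $q$ concentrated near the identity gives local invariance. Anselmi et al. [1] and Mroueh et al. [2] describe this distribution by histograms of projections. Raj et al. [3] embed it in a reproducing kernel Hilbert space (RKHS) and approximate the embedding by random features. They also try a Gaussian *hyperkernel* on top of the embedding. This improves their results on all three datasets, for example from 64.19% to 67.32% on CIFAR-10. Their theory covers only the linear hyperkernel.

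We start from this gap. There are two reasons to suspect that the second layer is only a convenience. First, depth does not essentially enlarge the function spaces of standard fully connected kernels [4]. Second, a product of Fourier features averaged over a whole group is a mixture of such features. One might therefore hope to absorb the second layer into a better distribution of templates.

The usual lower bounds for kernels do not exclude this. Dimension arguments [5] need a large family of targets, and harmonic analysis on the sphere [6, 7] needs a rotation-invariant base kernel. What is required is a lower bound for a *single* target against *all* template distributions.

**Contributions:** We prove such a bound for square loss, Gaussian inputs and permutation groups.

- A fixed two-layer orbit kernel learns every bounded Lipschitz function of a bounded number of pooled quadratic statistics from polynomially many examples. Polynomially many untrained random features suffice (Theorem 3.1).
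- No one-layer machine with a shift-invariant base kernel and moderate fitted values correlates with a high-frequency quadratic chirp until its sample is very large (Theorem 3.2). This is our main result. The kernel must be independent of the training inputs, but its spectrum and the RKHS norm of the predictor are unrestricted.
- Trained one-layer models need exponentially many units for the same target, with arbitrary weights and square-integrable nonlinearities (Theorem 3.3).

Section 4 derives exponential separations for matrices and images. They also hold, at inverse-polynomial accuracy, for a target that does not oscillate.

## 2 Formulation

Let $G$ be a nontrivial group of permutations of the coordinates of $\mathbb R^D$. Inputs are centered: they lie in the subspace $X$ of vectors whose coordinates sum to zero over each orbit of coordinates. Thus $\sum_{g\in G}gx=0$ for $x\in X$. Write $d=\dim X$.

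Inputs are drawn from the standard Gaussian measure $\gamma$ on $X$, and $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$. The *error* of a predictor $F$ for a target $f$ is $\|F-f\|_\gamma^2$. Labels satisfy $\mathbb E[y\mid x]=f(x)$ and $|y|\le2$. The letters $C,c$ denote positive absolute constants.

### 2.1 One-layer and two-layer orbit kernels

Given a real positive definite base kernel $k$, the orbit embedding of [3] is $\mu_x=\sum_gq(g)k(gx,\cdot)$. The linear and Gaussian hyperkernels give

$$k_{q,G}(x,x')=\sum_{g,g'}q(g)q(g')\,k(gx,g'x'),\qquad k^{(2)}(x,x')=\exp\Big(-\frac{\|\mu_x-\mu_{x'}\|^2}{2\tau^2}\Big).$$

A *one-layer kernel machine* trained on $x_1,\dots,x_N$ outputs a function in the real span of the $k_{q,G}(\cdot,x_i)$. *Ridge regression* with a kernel $K$ minimizes $\sum_i(y_i-F(x_i))^2+\lambda\|F\|_K^2$.

For the upper bound we take $q$ uniform and

$$k(x,x')=\exp\big(-\|\Pi(x-x')\|^2/2\sigma^2\big).\tag{1}$$

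Here $\Pi$ projects onto a set of coordinates, called the *patch*, and $\Pi X\neq0$. The choice $\Pi=I$ is the kernel used in [3]. Smaller patches are proposed there as future work.

### 2.2 Random features

By Bochner's theorem, a continuous shift-invariant kernel has the form $k(x,x')=\int e^{i\langle\omega,x-x'\rangle}\,dp(\omega)$ for a finite positive measure $p$ on *templates* $\omega$. Hence

$$k_{q,G}(x,x')=\int\psi_x\overline{\psi_{x'}}\,dp,\qquad \psi_x(\omega)=\sum_gq(g)e^{i\langle\omega,gx\rangle}.\tag{2}$$

Following [3, 8], the first layer is approximated by sampling $s$ templates and $r$ group elements. This gives a feature vector in $\mathbb C^s=\mathbb R^{2s}$. The second layer applies $s'$ random cosine–sine pairs of bandwidth $\tau$ to that vector.

### 2.3 Targets

The pooled second moment of the patch is

$$S(x)=\frac1{|G|}\sum_g(\Pi gx)(\Pi gx)^\top .$$

Let $\mathcal S$ be the linear span of these matrices, with the Euclidean norm $|S|_*^2=\frac12\|S\|_F^2+\frac14(\operatorname{tr}S)^2$. Put

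$$\kappa=\dim\mathcal S,\qquad v^2=\mathbb E\,|S(x)-\mathbb ES(x)|_*^2 .$$

The upper bound concerns Lipschitz functions of $S(x)$. The lower bounds concern the *chirps*

$$\chi_A(x)=e^{i\langle x,Ax\rangle/2},\qquad f_A=\operatorname{Re}\chi_A,$$

where $A$ is a symmetric operator on $X$. Both apply to $f_A$ when $\langle x,Ax\rangle$ is a linear function of $S(x)$.

**Remarks:**

**(1)** A lower bound must restrict the base kernel, since $k(x,x')=f(x)f(x')$ learns an invariant target $f$ at once.

**(2)** A Gaussian hyperkernel applied *before* pooling turns a shift-invariant kernel into another shift-invariant kernel. Our one-layer class therefore contains stacks of such layers of any depth, provided pooling comes last.

## 3 Theory

We first show that two layers suffice. We then bound the number of examples needed by a one-layer kernel machine, and the number of units needed by a trained one-layer model.

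### 3.1 Generalization bound for two layers

**Theorem 3.1 (Two layers).** *Let $q$ be uniform and let $k$ be given by (1). Let $f(x)=u(S(x))$, where $u:\mathcal S\to[-1,1]$ is $L$-Lipschitz. For $0<\varepsilon\le1/2$ put*

$$t=\frac{\varepsilon v}{\sqrt\kappa\,(1+Lv)},\qquad M=\Big(\frac{\sqrt\kappa\,(1+Lv)}{\varepsilon^2}\Big)^{\kappa}.$$

*There are bandwidths $\sigma,\tau$, depending only on $d,\kappa,v,L,\varepsilon$, such that ridge regression with $k^{(2)}$, $\lambda=\varepsilon^{-2}$ and $N\ge M\varepsilon^{-4}$ examples has expected error at most $C\varepsilon^2$. The same holds for the random feature model once $r,s,s'$ exceed a fixed polynomial in $d,M,1/t,1/\varepsilon$.*

*Proof.* See Appendix.

### 3.2 Sample complexity of one layer

For $h\in G$ let $\rho(h)=\operatorname{rank}(I-h)$. This equals $D$ minus the number of cycles of $h$, so it is at least half the number of coordinates that $h$ moves.

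**Theorem 3.2 (All shift-invariant kernels).** *Fix any continuous shift-invariant base kernel and any distribution $q$ on $G$. Let $A$ commute with $G$ and satisfy $\|Ax\|\ge\theta\|x\|$ on $X$, where $\theta>256$. Put*

$$\beta=(256/\theta)^{1/17},\qquad Z=\sum_{h\ne e}\beta^{\rho(h)}+N|G|\beta^d .$$

*Let $0<\delta<1$. With probability at least $1-\delta$ over independent $x_1,\dots,x_N\sim\gamma$, every $F$ in the span of the $k_{q,G}(\cdot,x_i)$ satisfies*

$$\big|\mathbb E\,F\overline{\chi_A}\big|\le\Big(\frac{NZ}{\delta}\Big)^{17/2}\|F\|_\gamma+N|G|\,\theta^{-d/2}\max_i|F(x_i)| .$$

*Proof.* See Appendix.

The right side involves no property of $k$ or $q$. For ridge regression with any $\lambda>0$, and for its limit as $\lambda\to0$, the vector of fitted values is no longer than the vector of labels. So in these cases $\max_i|F(x_i)|\le2\sqrt N$. The kernel may be tuned arbitrarily on independent data. Choosing among $J$ fixed kernels on the training data itself replaces $\delta$ by $\delta/J$.

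The idea of the proof is as follows. The function $\chi_A$ times the Gaussian density has a uniformly tiny Fourier transform, so correlating with $\chi_A$ requires a huge RKHS norm. With moderate fitted values, such a norm is possible only if the Gram matrix is nearly singular. The Gram matrix of a fresh sample is then also nearly singular with fair probability. Shift invariance turns this into an approximate linear relation among random translates of $F$. Translates of a chirp are almost orthogonal, so a function that correlates with the chirp cannot satisfy such a relation.

### 3.3 Feature complexity of one layer

A *unit with $w$ inputs* is a function in $L^2(\gamma)$ that depends on $x$ only through $w\geq1$ linear measurements.

**Theorem 3.3 (Trained features).** *Let $A$ be any symmetric operator, and let $F$ be a sum of $m$ units with $w$ inputs each. Then*

$$\big|\mathbb E\,F\overline{\chi_A}\big|^2\le m\,\frac{(1+\|A\|^2)^{w}}{\det(I+A^2)^{1/2}}\;\|F\|_\gamma^2 .$$

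*Proof.* See Appendix.

A model with $s$ templates, each pooled over $r$ linear transformations, has $w=1$ and $m=rs$. This covers the Fourier features of [3] and the histogram features of [1, 2], with all parameters trained. An arbitrary square-integrable network applied to a patch of $w$ coordinates and then averaged over $G$ has $m=|G|$.

## 4 Consequences for Specific Groups

We consider three settings. The first has the symmetry of the Coulomb matrices studied in [3] and uses the same two-layer architecture. Its coordinates are the entries $x_{ab}$ with $a\le b$. In the third, $\Delta(G)$ is the least number of coordinates moved by a non-identity element.

| Setting | Patch | Frequency | Two-layer sample size $N_2$ | Exponent $\ell$ |
|---|---|---|---|---|
| (a) $S_n$ on symmetric $n\times n$ matrices | whole matrix | $\theta\ge512$ | $C\theta^4n^4$ | $n$ |
| (b) cyclic translations of $n\times n$ images | one pixel | $\theta\ge512$ | $C\theta n$ | $n^2$ |
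| (c) any transitive group on $D$ coordinates | one coordinate | $\theta\ge D^{70}$ | $C\theta\sqrt D$ | $\Delta(G)$ |

### 4.1 An oscillating target

**Corollary 4.1.** *Take any row of the table, with $D$ larger than an absolute constant. Let $f(x)=\cos(\theta\|x\|^2/2)$ and $N_1=\theta^{\ell/1000}$.*

1. *Two-layer ridge regression with suitable bandwidths attains expected error $0.01$ from $N_2$ examples. It can use $r,s,s'$ polynomial in $\theta$ and $D$.*
2. *Fix any continuous shift-invariant base kernel and any $q$, and let $N\le N_1$. With probability at least $1-1/N_1$, every one-layer kernel machine whose fitted values are bounded by $N_1$ has error at least $0.49$.*
3. *Every real sum of at most $\theta^{d-2w}/200$ units with $w$ inputs has error at least $0.49$.*

*Proof.* See Appendix.

Predicting zero has error close to $1/2$, so the one-layer models learn essentially nothing. In (c) with $\theta=D^{70}$, the separation is superpolynomial whenever $\Delta(G)\to\infty$.

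### 4.2 A target with one kink

**Corollary 4.2.** *In settings (a) and (b), let $f(x)=\tanh\big(\big|\|x\|^2-d\big|/\sqrt d\big)$. Two-layer ridge regression with suitable bandwidths attains expected error $C\varepsilon^2$ from $C\varepsilon^{-12}$ examples, independently of $n$. Under the conditions of Corollary 4.1(2) with $\theta=512$, and with the same probability, every one-layer kernel machine has error at least $c/d^2$.*

*Proof.* See Appendix.

## 5 Related Work

**Invariant Kernel Methods.** The statistical benefit of a single group average has been studied in detail [7, 9, 10, 11]. For a finite group, the typical gain is a factor of at most the size of the group. Averaging over a random subset of the group is analyzed in [12]. Nonlinear kernels on mean embeddings appear in [13, 14], and Theorem 3.1 is in the spirit of that work on learning from distributions. Bietti [15] shows that multilayer convolutional kernels capture interactions between patches and gain polynomial factors from pooling. These works compare specified kernels. We know of no earlier single-target sample lower bound that holds for all shift-invariant base kernels on Euclidean space and all pooling distributions.

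**Depth in Neural Networks.** Our targets come from the literature on depth separation. Eldan and Shamir [16] use an oscillating radial function under a specially constructed density. Daniely [17] uses an oscillating function of an inner product and assumes bounded weights. Safran and Shamir [18] pass to simple targets at small accuracy, as we do in Corollary 4.2. Theorem 3.3 is a Gaussian counterpart of these results. Its proof uses the classical method of partial derivatives [19].

The closest statistical result is that of Parkinson et al. [20], who separate the sample complexities of norm-controlled ReLU networks of depths two and three. Their deeper model is trained. Ours has fixed features and is fitted by solving a linear system. Our kernel lower bound also differs from width and norm lower bounds, since it applies to predictors of infinite width and unbounded norm.

## 6 Concluding Remarks

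A nonlinear layer after pooling can achieve with polynomially many examples what no template distribution achieves with subexponentially many. The result concerns idealized data, and the constants are not optimized. We do not claim that it accounts for the size of the empirical gains in [3].

Theorem 3.2 is limited to finite permutation groups, square loss and high frequencies. It gives only a polynomial separation when $G$ contains an element that moves boundedly many coordinates. Extensions to continuous groups and to classification error remain open. So does the question of whether each further stage of pooling followed by a nonlinearity yields another separation.

## Appendix

### Proof of Theorem 3.1

For a kernel $K$ with $K(x,x)=1$, let $T_K$ be its integral operator on $L^2(\gamma)$. For $\eta>0$, the spectral theorem gives

$$\mathcal A(K,\eta):=\inf_F\big(\|F-f\|_\gamma^2+\eta\|F\|_K^2\big)=\eta\,\langle f,(T_K+\eta)^{-1}f\rangle .$$

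Since $\|f\|_\gamma\le1$, the resolvent identity yields

$$|\mathcal A(K,\eta)-\mathcal A(K',\eta)|\le\eta^{-1}\|K-K'\|_{L^2(\gamma\otimes\gamma)}.\tag{3}$$

Fix $\eta=\varepsilon^2/M$. We compare the two-layer kernel with

$$K_0(x,x')=\exp\big(-|S(x)-S(x')|_*^2/2t^2\big).$$

**Bounding the approximation error.** Let $\mathcal B\subset\mathcal S$ be the ball of radius $R=v/\varepsilon$ about $\mathbb ES(x)$. Let $\xi$ be a standard Gaussian vector in $\mathcal S$, and define

$$F_0(x)=\mathbb E_\xi\,(u1_{\mathcal B})(S(x)+t\xi).$$

By the inequalities of Jensen and Chebyshev,

$$\|F_0-f\|_\gamma^2\le L^2t^2\kappa+\frac{v^2+t^2\kappa}{R^2}\le3\varepsilon^2 .$$

As a function of $S(x)$, $F_0$ is a superposition of Gaussian kernel sections with density $(2\pi t^2)^{-\kappa/2}u1_{\mathcal B}$. Therefore

$$\|F_0\|_{K_0}^2\le(2\pi t^2)^{-\kappa}\int_{\mathcal B}\int_{\mathcal S}e^{-|S-S'|_*^2/2t^2}\,dS'\,dS\le(R/t)^\kappa=M.$$

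Hence $\mathcal A(K_0,\eta)\le4\varepsilon^2$.

**Bounding the kernel error.** Let $\nu$ be the difference of the laws of $\Pi gx$ and $\Pi gx'$ for uniform $g$. It has zero mass and zero first moment. Expanding the norms gives

$$\iint\|a-a'\|^2\,d\nu\,d\nu=0,\qquad\iint\|a-a'\|^4\,d\nu\,d\nu=8\,|S(x)-S(x')|_*^2 .$$

Taylor's formula applied to (1) now shows that

$$\Big|\,\|\mu_x-\mu_{x'}\|^2-\sigma^{-4}|S(x)-S(x')|_*^2\,\Big|\le C\sigma^{-6}(\|x\|+\|x'\|)^6 .$$

Take $\sigma^2=d^3/(t^2\varepsilon^2\eta)$ and $\tau=t/\sigma^2$. Since $e^{-a}$ is 1-Lipschitz for $a\geq0$, we get

$$\|k^{(2)}-K_0\|_{L^2(\gamma\otimes\gamma)}\le \frac{Cd^3}{\sigma^2t^2}=C\varepsilon^2\eta .$$

Now consider random features. Given the group samples, the first-layer estimate of $k_{q,G}(x,x')$ has variance at most $1/s$. Its conditional mean is $r^{-2}\sum_{a,b}k(g_ax,g_bx')$. This has bias at most $1/r$, and variance at most $2/r$ by the Efron–Stein inequality. The second layer adds variance at most $1/s'$. The resulting kernel $\widehat K$ has unit diagonal and satisfies

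$$\mathbb E\|\widehat K-k^{(2)}\|_{L^2(\gamma\otimes\gamma)}\le C\tau^{-2}\big(r^{-1/2}+s^{-1/2}\big)+(s')^{-1/2}.$$

This is at most $\varepsilon^2\eta$ for polynomially large $r,s,s'$. By (3), both $\mathcal A(k^{(2)},\eta)$ and $\mathbb E\mathcal A(\widehat K,\eta)$ are at most $C\varepsilon^2$.

**Bounding the estimation error.** We use a standard leave-one-out argument (cf. [21]). Let $K$ be $k^{(2)}$ or a realization of $\widehat K$. Run ridge regression on $N+1$ examples, with Gram matrix $\Gamma$. Removing example $i$ divides its residual by

$$\lambda\,[(\Gamma+\lambda I)^{-1}]_{ii}\ge\frac{\lambda}{\Gamma_{ii}+\lambda}=\frac1{1+\varepsilon^2}.$$

The sum of squared residuals is at most the value of the objective at any fixed $F$. Write $\varsigma^2=\mathbb E(y-f(x))^2\le4$. By exchangeability, the estimator $\widehat f$ built from $N$ examples satisfies

$$\varsigma^2+\mathbb E\|\widehat f-f\|_\gamma^2\le(1+\varepsilon^2)^2\Big(\varsigma^2+\mathcal A\big(K,\tfrac{\lambda}{N+1}\big)\Big).$$

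Finally, $\lambda/(N+1)\le\eta$, and $\mathcal A$ is increasing in its second argument. ∎

### Proof of Theorem 3.2

Write $\chi=\chi_A$. For a bounded measurable function $F$, define

$$b(y)=\int F(z+y)\,\overline{\chi(z)}\,d\gamma(z),\qquad y\in X.$$

We must bound $b(0)$. The first lemma shows that $b$ is small at random points.

**Lemma A.1.** *Let $y$ be a centered Gaussian vector in $X$ whose covariance has rank $\rho$. Suppose the nonzero eigenvalues of the covariance are at most $4$ and have product at least $1$. Then*

$$\mathbb E|b(y)|^{2/17}\le\beta^{\rho}\,\|F\|_\gamma^{2/17}.$$

*Proof.* Put $U_y(z)=\chi(z-y)\,e^{\langle z,y\rangle-\|y\|^2}$. A change of variables gives

$$b(y)=e^{\|y\|^2/2}\langle F,U_y\rangle_\gamma .$$

A Gaussian integral gives

$$|\langle U_y,U_{y'}\rangle_\gamma|=\exp\Big(-\tfrac12\|y-y'\|^2-\tfrac12\|A(y-y')\|^2\Big)\le e^{-\theta^2\|y-y'\|^2/2}.$$

Let $y'$ be an independent copy of $y$. Its density on its $\rho$-dimensional support is at most $(2\pi)^{-\rho/2}$. So for every $y$ in that support,

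$$\mathbb E_{y'}|\langle U_y,U_{y'}\rangle_\gamma|\le\theta^{-\rho}.$$

By Schur's test, the Gram operator of the family $(U_y)$ has norm at most $\theta^{-\rho}$. Equivalently, $\mathbb E|\langle F,U_y\rangle_\gamma|^2\le\theta^{-\rho}\|F\|_\gamma^2$.

The eigenvalue bound also gives $\mathbb Ee^{\|y\|^2/16}\le2^{\rho/2}$. By Hölder's inequality,

$$\mathbb E|b(y)|^{2/17}\le\big(2^{\rho/2}\big)^{16/17}\big(\theta^{-\rho}\|F\|_\gamma^2\big)^{1/17}=\beta^\rho\|F\|_\gamma^{2/17}.\qquad∎$$

The second lemma turns a near-dependence among embeddings into a relation among values of $b$.

**Lemma A.2.** *Let $F=\sum_ia_ik_{q,G}(\cdot,x_i)$, and let $\Gamma$ be the Gram matrix of the $x_i$. Let $x'_1,\dots,x'_N$ be any points of $X$, with Gram matrix $\Gamma'$. For all $\alpha\in\mathbb R^N$ and $x\in X$,*

$$\Big|\sum_i\alpha_i\sum_{h\in G}b(x_i'-hx)\Big|\le|G|\,\theta^{-d/2}\,(\alpha^\top\Gamma'\alpha)^{1/2}(a^\top\Gamma a)^{1/2}.$$

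*Proof.* By (2), $F(z)=\int\psi_z\,\phi\,dp$, where $\phi=\sum_ia_i\overline{\psi_{x_i}}$ and $\int|\phi|^2dp=a^\top\Gamma a$. Let

$$\mathfrak m(\omega)=\int e^{i\langle\omega,z\rangle}\overline{\chi(z)}\,d\gamma(z)=\det(I+iA)^{-1/2}\,e^{-\omega^\top(I+iA)^{-1}\omega/2}.$$

The real part of $(I+iA)^{-1}$ is positive definite, so $|\mathfrak m|\le\det(I+A^2)^{-1/4}\le\theta^{-d/2}$. Both $\chi$ and $\gamma$ are $G$-invariant, and hence so is $\mathfrak m$. It follows that

$$b(y)=\int\mathfrak m\,\psi_y\,\phi\,dp.$$

For each $g$, the product $gh$ runs over $G$ as $h$ does. Consequently, for every $q$,

$$\sum_h\psi_{x'-hx}(\omega)=\psi_{x'}(\omega)\sum_he^{-i\langle\omega,hx\rangle}.$$

The sum in the statement therefore equals

$$\int\mathfrak m(\omega)\Big(\sum_he^{-i\langle\omega,hx\rangle}\Big)\Big(\sum_i\alpha_i\psi_{x_i'}(\omega)\Big)\phi(\omega)\,dp(\omega).$$

The product of the first two factors has modulus at most $|G|\theta^{-d/2}$. The third factor has squared $L^2(p)$ norm $\alpha^\top\Gamma'\alpha$. The Cauchy–Schwarz inequality finishes the proof. ∎

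**The good event.** Let $\lambda_0$ be the least eigenvalue of the training Gram matrix $\Gamma$, and let $\Phi$ be the distribution function of $\lambda_0$. The event $\Phi(\lambda_0)>\delta$ has probability at least $1-\delta$.

Fix a training set in this event, and any $F=\sum_ia_ik_{q,G}(\cdot,x_i)$. Since $\lambda_0\Gamma\preceq\Gamma^2$,

$$\lambda_0\,a^\top\Gamma a\le\sum_iF(x_i)^2\le N\max_iF(x_i)^2.\tag{4}$$

This holds also when $\lambda_0=0$.

**A fresh sample.** Keeping $F$ fixed, draw independent $x_1',\dots,x_N'\sim\gamma$ and set

$$T=\sum_j\ \sum_{(i,h)\ne(j,e)}|b(x_i'-hx_j')|^{2/17}.$$

Lemma A.1 applies to every term:

- If $i\ne j$, the argument has covariance $2I$ on $X$, which has rank $d$.
- If $i=j$ and $h\ne e$, the covariance is $(I-h)(I-h)^\top$, which has rank $\rho(h)$ and norm at most $4$. A cycle of length $l$ contributes the nonzero eigenvalues $|1-\zeta|^2$ with $\zeta^l=1$, $\zeta\ne1$. Their product is $l^2\ge1$.

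Thus $\mathbb ET\le NZ\|F\|_\gamma^{2/17}$. By Markov's inequality, the bound

$$T\le\frac{NZ}{\delta}\|F\|_\gamma^{2/17}\tag{5}$$

fails with probability at most $\delta$. The fresh Gram matrix $\Gamma'$ has least eigenvalue at most $\lambda_0$ with probability $\Phi(\lambda_0)>\delta$. So some fresh sample has both properties, and we fix one.

**Bounding $b(0)$.** Take an eigenvector $\alpha$ for the least eigenvalue of $\Gamma'$. Scale it so that $\alpha_j=1$ for some $j$ and $|\alpha_i|\le1$ for all $i$. Then $\alpha^\top\Gamma'\alpha\le N\lambda_0$. Lemma A.2 with $x=x_j'$, combined with (4), gives

$$\Big|b(0)+\sum_{(i,h)\ne(j,e)}\alpha_i\,b(x_i'-hx_j')\Big|\le N|G|\,\theta^{-d/2}\max_i|F(x_i)|.$$

Since $2/17<1$, the sum on the left has modulus at most $T^{17/2}$. Inequality (5) completes the proof. ∎

### Proof of Theorem 3.3

For $F\in L^2(\gamma)$, define the symmetric Hermite tensors $T_j(F)$ by

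$$\int F(z)\,e^{\langle a,z\rangle-\|a\|^2/2}\,d\gamma(z)=\sum_{j\ge0}\frac{\langle T_j(F),a^{\otimes j}\rangle}{j!}.$$

With the bilinear pairing of tensors, Parseval's identity reads $\mathbb E FF'=\sum_j\langle T_j(F),T_j(F')\rangle/j!$.

Suppose a unit depends only on the projection of $z$ to a subspace $V$. Then the left side depends only on the projection of $a$ to $V$, so the tensors of the unit lie in the symmetric powers of $V$. View $T_{2j}$ as a $d^j\times d^j$ matrix. For a sum $F$ of $m$ units with $w$ inputs, its rank is at most

$$R_j=m\binom{w+j-1}{j}.$$

The generating function of $\overline{\chi_A}$ is $\det(I+iA)^{-1/2}e^{a^\top Ba/2}$, where

$$B=(I+iA)^{-1}-I,\qquad\|B\|^2=\frac{\|A\|^2}{1+\|A\|^2}.$$

Hence

$$\mathbb EF\overline{\chi_A}=\det(I+iA)^{-1/2}\sum_j\frac{\langle T_{2j}(F),B^{\otimes j}\rangle}{2^j\,j!}.$$

A matrix of rank at most $R_j$ has nuclear norm at most $\sqrt{R_j}$ times its Frobenius norm. Therefore

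$$|\langle T_{2j}(F),B^{\otimes j}\rangle|\le\sqrt{R_j}\,\|B\|^j\,\|T_{2j}(F)\|_F .$$

Also $2^jj!\ge\sqrt{(2j)!}$. The Cauchy–Schwarz inequality now gives

$$|\mathbb EF\overline{\chi_A}|^2\le\frac{\|F\|_\gamma^2}{\det(I+A^2)^{1/2}}\sum_jR_j\|B\|^{2j}.$$

The series equals $m(1-\|B\|^2)^{-w}=m(1+\|A\|^2)^w$. ∎

### Proof of Corollary 4.1

**Part 1.** In (b) and (c), transitivity gives $S(x)=\|x\|^2/D$. So $\kappa=1$, $v=\sqrt{3d/2}/D$ and $Lv=\theta\sqrt{d/2}$.

In (a), for $n\ge4$, the space $X$ consists of two copies of the irreducible representation of $S_n$ with partition $(n-1,1)$ and one copy of that with partition $(n-2,2)$. The invariant symmetric operators thus form a space of dimension $\kappa=3+1=4$, and $S(x)$ is the orthogonal projection of $xx^\top$ onto it. Each Frobenius-orthonormal coordinate of $S(x)$ has variance $2$, and $\operatorname{tr}S(x)=\|x\|^2$. Hence $v^2=4+d/2$ and $L\le\theta$.

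In all cases, apply Theorem 3.1 with a small constant $\varepsilon$.

**Part 2.** Take $A=\theta I$. If $F$ is real and $|\mathbb EF\overline{\chi_A}|\le a_1\|F\|_\gamma+a_2$, then completing the square gives

$$\|F-f\|_\gamma^2\ge\|f\|_\gamma^2-a_1^2-2a_2,\qquad\|f\|_\gamma^2\ge\tfrac12\big(1-\theta^{-d/2}\big).\tag{6}$$

Apply Theorem 3.2 with $\delta=1/N_1$. For $\theta\ge512$ we have $\beta\le\theta^{-1/153}$. We bound $Z$ for large $D$.

- *Setting (a).* At most $n^j$ permutations move exactly $j$ indices. Each moves $j$ diagonal entries and at least $j(n-2)/2$ other entries, so $\rho\ge jn/4$. Thus
$$Z\le\sum_{j\ge2}(n\beta^{n/4})^j+Nn!\,\beta^d\le3Nn^2\theta^{-\ell/306}.$$
- *Setting (b).* Every nontrivial translation has $\rho\ge n^2/2$. Thus $Z\le2Nn^2\theta^{-\ell/306}$.
- *Setting (c).* A permutation with $\rho(h)=j$ is a product of $j$ transpositions, so there are at most $(D^2/2)^j$ of them. Also $|G|\le D^d$ and $D^2\beta\le\theta^{-1/34}$. Thus $Z\le2N\theta^{-\ell/68}$.

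It follows that $NZ/\delta\le3n^2\theta^{-\ell/4000}$ in (a) and (b), and $NZ/\delta\le2\theta^{-\ell/100}$ in (c). So both

$$a_1=(NZ/\delta)^{17/2}\quad\text{and}\quad a_2=N_1^2\,|G|\,\theta^{-d/2}$$

tend to zero as $D\to\infty$, uniformly over the permitted $\theta$. Now use (6).

**Part 3.** The claim has content only if $2w<d$. In that case Theorem 3.3 gives (6) with $a_1^2\le m\theta^{2w-d}\le1/200$ and $a_2=0$. ∎

### Proof of Corollary 4.2

The computations in Part 1 above give $\kappa\le4$ and $Lv\le C$ for this target. Theorem 3.1 then gives the upper bound.

For the lower bound, let $\pi_d$ be the density of $(\|x\|^2-d)/\sqrt d$, a rescaled chi-squared variable. For large $d$ we have $\pi_d(0)\ge c$, and the derivatives of $\pi_d$ up to order three are bounded in $L^1$ uniformly in $d$.

The function $\tanh(|\zeta|)\pi_d(\zeta)$ is continuous, and its derivative jumps by $2\pi_d(0)$ at the origin. Put $\Omega=256\sqrt d$ and $A=512I$. Integrating by parts three times on each half-line gives

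$$|\mathbb Ef\overline{\chi_A}|=\Big|\int\tanh(|\zeta|)\,\pi_d(\zeta)\,e^{-i\Omega\zeta}\,d\zeta\Big|=\frac{2\pi_d(0)}{\Omega^2}+O(\Omega^{-3})\ge\frac cd .$$

We may assume $\|F-f\|_\gamma\le1$, so that $\|F\|_\gamma\le2$. With $a_1,a_2$ as in the preceding proof,

$$\|F-f\|_\gamma\ge|\mathbb E(f-F)\overline{\chi_A}|\ge\frac cd-2a_1-a_2 .$$

In settings (a) and (b), both $a_1$ and $a_2$ are exponentially small in $n$. Squaring proves the claim. ∎
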